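# A FIRST-ORDER CHARACTERIZATION OF LIPSCHITZ DEPENDENCE ON PARAMETERS FOR PARTIAL SUBGRADIENT MAPPINGS OF FULLY AMENABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fully amenable function with compatible parameterization, the partial subgradients come from the complete subgradients by a projection. The Levy–Rockafellar formula for their proto-derivatives is a union over a fiber of that projection. This paper asks what the fibers themselves reveal.

For such functions, the graph of the partial subgradient mapping is shown to move in a locally Lipschitzian way with the parameter if and only if the fibers are uniformly Lipschitzian in the subgradient over which they lie. The best constants agree. The coderivative condition that governs parameter dependence in the theory of full stability thus turns out to be a first-order condition. Fibers that are uniformly Hölder continuous of order $\beta$ yield the sharp order $1/(2-\beta)$, although for $0<\beta<1$ the converse fails. For nonlinear programming under the Mangasarian–Fromovitz and strong second-order conditions, we obtain a necessary and sufficient condition for Lipschitz continuity of solutions with respect to tilts and any given $\mathcal C^2$ parameterization. It replaces the constant rank condition, which is only sufficient.

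**Keywords.** Variational analysis, partial subgradients, amenable functions, proto-derivatives, full stability, variational conditions, constant rank.

*Mathematics Subject Classification.* Primary 49J53; Secondary 49K40, 90C31

## 1. Introduction

For a function $f:\mathbb R^n\times\mathbb R^d\to\overline{\mathbb R}$, let $\partial_xf(x,p)$ be the set of limiting subgradients of $f(\cdot,p)$ at $x$. Much of sensitivity analysis concerns solution multifunctions of the form
$$\Gamma(u,p)=\{x\mid \Phi(x,p)+\partial_xf(x,p)\ni u\},\tag{1.1}$$
where $\Phi$ is of class $\mathcal C^1$. When $f(\cdot,p)$ is the indicator of a set $C(p)$, this describes a variational condition over a moving set. When in addition $\Phi$ is a gradient in $x$, it gives the stationary points of a parameterized optimization problem. A basic issue is whether $\Gamma$ is locally single-valued and Lipschitz continuous.

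In nonlinear programming, the Mangasarian–Fromovitz condition and the strong second-order condition make solutions locally unique and continuous (Kojima [8]), and even Hölder continuous of order $1/2$ (Gfrerer [5]). An example of Robinson [16] shows that they need not be Lipschitz continuous. The accepted remedy, due to Liu [11] and Ralph and Dempe [14], is to assume that all families of active constraint gradients have constant rank. That is far from necessary. If the set does not move, for instance, no remedy is needed.

Levy, Poliquin and Rockafellar [9] located the obstruction. Their characterization of full stability consists of a positivity condition together with the coderivative condition
$$(0,q)\in D^*(\partial_xf)(\bar x,\bar p\mid\bar v)(0)\ \Longrightarrow\ q=0.\tag{1.2}$$
By the Mordukhovich criterion [17, 9.40], this says that $p\mapsto\operatorname{gph}\partial_xf(\cdot,p)$ has the Aubin property at $\bar p$ for $(\bar x,\bar v)$. The same property separates Lipschitzian from Hölderian full stability in the work of Mordukhovich, Nghia and Pham [12], [13]. On its face (1.2) is a second-order condition, and the calculus for it often gives only inclusions, as Benko and Rockafellar point out in [2]. For moving constraints with nonunique multipliers, it has been verified through constant rank assumptions [1], [12], [13].

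We approach the matter through the theory of Levy and Rockafellar [10]. Suppose $f$ is fully amenable in $x$ with compatible parameterization in $p$, a notion recalled in Section 2. Then $\partial_xf(x,p)$ is the image of $\partial f(x,p)$ under the projection $\operatorname{proj}_1:(v,q)\mapsto v$. In terms of the *fibers*
$$Q(x,p,v)=\{q\mid (v,q)\in\partial f(x,p)\},\tag{1.3}$$
the main theorem of [10] expresses the proto-derivatives of $\partial_xf$ as
$$(\partial_xf)'_{x,p,v}(\xi,\pi)=\bigcup_{q\in Q(x,p,v)}\operatorname{proj}_1(\partial f)'_{x,p,v,q}(\xi,\pi).\tag{1.4}$$
There the fiber serves only as an index set. What does its dependence on $v$, with $x$ and $p$ held fixed, say about the dependence of solutions on $p$? Our main result is that it decides (1.2) completely. We write $\mathbb B$ for the closed unit ball.

**Theorem 1.1.** *Suppose $f$ is fully amenable in $x$ at $\bar x$ with compatible parameterization in $p$ at $\bar p$, and let $\bar v\in\partial_xf(\bar x,\bar p)$. Consider the following properties of a constant $\kappa\ge0$, each required to hold for some open neighborhoods $U$, $P$, $V$ of $\bar x$, $\bar p$, $\bar v$.*

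(a) *There is a constant $L$ such that, whenever $x\in U$, $p,p'\in P$ and $v\in V\cap\partial_xf(x,p)$, there exist $x'$ and $v'\in\partial_xf(x',p')$ with*
$$|x'-x|\le\kappa|p'-p|,\qquad |v'-v|\le L|p'-p|.$$

(b) *Whenever $(x,p)\in U\times P$ and $v,v'\in V\cap\partial_xf(x,p)$, one has*
$$Q(x,p,v')\subset Q(x,p,v)+\kappa|v'-v|\,\mathbb B.$$

(c) *Whenever $(x,p)\in U\times P$, the set $\partial_xf(x,p)$ meets $V$, and $\operatorname{proj}_1$ is one-to-one on $\partial f(x,p)$, one has*
$$|q'-q|\le\kappa|v'-v|\quad\text{for all }(v,q),(v',q')\in\partial f(x,p).$$

*Then* (a) *implies* (b), (b) *implies* (c), *and* (c) *implies* (a) *for every constant larger than $\kappa$. In particular,* (1.2) *holds if and only if* (b), *or equivalently* (c), *holds for some $\kappa$.*

Theorem 1.1 will be proved in Section 3. Conditions (b) and (c) involve only first derivatives of the data. They never compare two different points $(x,p)$, and they allow the fibers to be multivalued and to jump as $(x,p)$ varies. Each set $\partial f(x,p)$ is polyhedral, so its fibers are Lipschitzian with some constant. What (b) asks is that the constant stay bounded. Full amenability matters here: Example 3.4 shows that the theorem fails for the Euclidean norm of a polynomial mapping.

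The fibers also govern the range between Lipschitz continuity and the order $1/2$ that is always available.

**Theorem 1.2.** *Under the assumptions of Theorem 1.1, let $\beta\in[0,1]$ and suppose* (b) *holds with $|v'-v|^\beta$ in place of $|v'-v|$. Then* (a) *holds, for some constants, with $|p'-p|^{1/(2-\beta)}$ in place of $|p'-p|$. For $0\le\beta<1$ this exponent cannot be raised in general. For $0<\beta<1$ the converse implication is false.*

This is proved in Section 4. In Section 5 we show that, under the conditions of Theorem 1.1, the union in (1.4) reduces to a single term. We then apply the results to (1.1). For nonlinear programming constraints, (c) becomes a bound on one matrix built from the active constraint gradients.

## 2. Subgradient Fibers

A convex function is *piecewise linear-quadratic (p.l.q.)* if its domain is a union of finitely many polyhedral sets, on each of which it is a polynomial of degree at most two. Following [10], we call $f$ *fully amenable in $x$ at $\bar x$ with compatible parameterization in $p$ at $\bar p$* if it is finite at $(\bar x,\bar p)$ and has a representation $f=g\circ F$ around that point, where $F$ is a $\mathcal C^2$ mapping into $\mathbb R^m$, $g$ is proper, convex and p.l.q., and
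$$y\in N_{\operatorname{dom}g}(F(\bar x,\bar p)),\quad\nabla_xF(\bar x,\bar p)^*y=0\quad\Longrightarrow\quad y=0.\tag{2.1}$$
We abbreviate $(x,p)$ to $w$. For $w$ near $\bar w=(\bar x,\bar p)$, one has by [10, Props. 3.2 and 3.3]
$$\partial f(w)=\nabla F(w)^*\partial g(F(w)),\qquad\partial_xf(w)=\nabla_xF(w)^*\partial g(F(w)).$$
Thus $Q(w,v)=\nabla_pF(w)^*Y(w,v)$ for the multiplier set
$$Y(w,v)=\{y\in\partial g(F(w))\mid\nabla_xF(w)^*y=v\}.$$
By (2.1) and the usual normalization argument, these sets are uniformly bounded for $(w,v)$ near $(\bar w,\bar v)$. This permits a reduction to finite functions, in the manner of an exact penalty.

**Proposition 2.1.** *There is a function $\tilde f=\tilde g\circ\tilde F$, with $\tilde g$ convex, p.l.q. and Lipschitz continuous on $\mathbb R^m$, and with $\tilde F$ of class $\mathcal C^2$ with compact support, whose fibers agree with those of $f$ for all $(w,v)$ near $(\bar w,\bar v)$.*

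**Proof.** Let $\tilde F$ be the product of $F$ with a cutoff function equal to $1$ near $\bar w$. Take a bounded open cube $O$ containing $Y(w,v)$ for all $(w,v)$ near $(\bar w,\bar v)$, and put $\tilde g=(g^*+\delta_{\operatorname{cl}O})^*$. This function is convex, Lipschitz continuous and p.l.q. [17, 11.14].

Since $\tilde g^*=g^*$ on $O$, the mappings $\partial\tilde g$ and $\partial g$ have the same values within $O$. Hence the multiplier sets $\tilde Y$ of the new representation satisfy $\tilde Y(w,v)\cap O=Y(w,v)$ near $(\bar w,\bar v)$. The convex set $\tilde Y(\bar w,\bar v)$ therefore meets $O$ in a nonempty compact set, and so it lies in $O$. As $\tilde Y$ is bounded and has closed graph, $\tilde Y(w,v)\subset O$ for all $(w,v)$ near $(\bar w,\bar v)$. There $\tilde Y=Y$. □

The properties in Theorems 1.1 and 1.2 depend only on the fibers near $(\bar w,\bar v)$. For (c) this is because the property is determined by the affine hull of $\partial f(w)$, which is also the affine hull of any nonempty relatively open piece of $\partial f(w)$. In the proofs we may and do assume that $f=\tilde f$. Then $f$ is Lipschitz continuous, and the sets $\partial f(w)$ are nonempty, uniformly bounded polytopes.

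**Proposition 2.2.** *There are constants $r>0$ and $c_0$ with the following properties.*

(i) *For all $w$, $\omega$ and $\eta\in\partial f(w)$,*
$$f(w+\omega)\ge f(w)+\langle\eta,\omega\rangle-\tfrac r2|\omega|^2.$$

(ii) *For each $w$ there exists $\rho>0$ such that*
$$f(w+\omega)\le f(w)+\langle\eta,\omega\rangle+\tfrac r2|\omega|^2\quad\text{when }\eta\in\partial f(w),\ \omega\in N_{\partial f(w)}(\eta),\ |\omega|\le\rho.$$

(iii) *The graph of $\partial f$ is a union of finitely many sets $\Sigma_1,\dots,\Sigma_N$ such that*
$$\operatorname{dist}(\eta',\partial f(w))\le c_0|w'-w|\quad\text{when }(w,\eta),(w',\eta')\text{ lie in the same }\Sigma_j.$$
*Moreover, for each $w$ one has $\partial f(w')\subset\partial f(w)+c_0|w'-w|\,\mathbb B$ for all $w'$ near $w$.*

**Proof.** The function $\ell_w(\omega)=g(F(w)+\nabla F(w)\omega)$ is convex with $\partial\ell_w(0)=\partial f(w)$. It satisfies $|f(w+\omega)-\ell_w(\omega)|\le c_1|\omega|^2$ with $c_1$ independent of $w$. This gives (i).

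For small $\omega$, the segment from $F(w)$ to $F(w)+\nabla F(w)\omega$ lies in one of the finitely many pieces of $g$. Then $\ell_w(\omega)\le f(w)+\ell_w'(0;\omega)+c_2|\omega|^2$ with $c_2$ independent of $w$. When $\omega$ is normal to $\partial f(w)$ at $\eta$, we have $\ell'_w(0;\omega)=\langle\eta,\omega\rangle$. This gives (ii).

The graph of $\partial g$ is a union of polyhedral sets $\Pi_1,\dots,\Pi_N$ [17, 12.30]. Put
$$\Sigma_j=\{(w,\nabla F(w)^*y)\mid (F(w),y)\in\Pi_j\}.$$
By the theorem of Walkup and Wets [20], the multifunction with graph $\Pi_j$ is Lipschitz continuous on its domain. Since $F$ and $\nabla F$ are Lipschitz continuous and bounded, and $\partial g$ is bounded, the first estimate in (iii) follows. The second follows from it as in Robinson [15]. Each $\Sigma_j$ has closed projection on the $w$-space, so for $w'$ near $w$, any $\Sigma_j$ with a point over $w'$ has a point over $w$. □

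In (ii) the radius $\rho$ depends on $w$ but the constant $r$ does not. That is the feature of full amenability behind Theorem 1.1. From (i) we also get, for $(v,q)\in\partial f(x,p)$ and $(v',q')\in\partial f(x',p')$,
$$\langle v-v',x-x'\rangle+\langle q-q',p-p'\rangle\ge-r\big(|x-x'|^2+|p-p'|^2\big).\tag{2.2}$$

The next fact converts a bound on fibers into a bound on normal vectors. We say that the fibers have *slope at most $\kappa$ at $(w,v)$* if $v\in\partial_xf(w)$ and
$$Q(w,v')\subset Q(w,v)+\kappa|v'-v|\,\mathbb B\quad\text{for all }v'\text{ near }v.$$
By [20] again, the slope is finite at every point of $\operatorname{gph}\partial_xf$.

**Lemma 2.3.** *Suppose the fibers have slope at most $\kappa$ at $(w,v)$. Let $\pi\in\mathbb R^d$, and let $q$ maximize $\langle\cdot,\pi\rangle$ over $Q(w,v)$. Then there exists $\xi_0$ with $|\xi_0|\le\kappa|\pi|$ and $(\xi_0,\pi)\in N_{\partial f(w)}(v,q)$.*

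**Proof.** By hypothesis, $(v,q)$ is a local minimizer over $\partial f(w)$ of the finite convex function $(v',q')\mapsto\kappa|\pi||v'-v|-\langle q',\pi\rangle$. The assertion is the optimality condition for this minimum. □

## 3. Proximal Parameterization

Fix $\lambda>0$ with $\lambda r\le\frac12$. By Proposition 2.2(i), the function $f(\cdot,p)+\frac r2|\cdot|^2$ is convex. Therefore the minimum
$$e(z,p)=\min_x\Big\{f(x,p)+\frac1{2\lambda}|x-z|^2\Big\}$$
is attained at a unique point $X(z,p)$, which is characterized by
$$x=X(z,p)\iff v:=(z-x)/\lambda\in\partial_xf(x,p).\tag{3.1}$$
We call $(x,p,v)$ the *point of the graph associated with* $(z,p)$. The point $(\bar x,\bar p,\bar v)$ is associated with $(\bar z,\bar p)$, where $\bar z=\bar x+\lambda\bar v$.

For the points associated with $(z,p)$ and $(z',p')$, and any elements $q,q'$ of their fibers, (2.2) gives
$$\tfrac12|x-x'|^2\le\langle z-z',x-x'\rangle+\lambda\langle q-q',p-p'\rangle+\lambda r|p-p'|^2.\tag{3.2}$$
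Since the fibers are bounded, $X$ is continuous, and it is Lipschitz continuous in $z$ with constant $2$.

To obtain property (a) with exponent $\alpha$, it suffices to have
$$|X(z,p')-X(z,p)|\le c\,|p'-p|^\alpha\quad\text{for }(z,p),(z,p')\text{ near }(\bar z,\bar p).\tag{3.3}$$
Indeed, given $v\in\partial_xf(x,p)$ we can take $z=x+\lambda v$, $x'=X(z,p')$ and $v'=(z-x')/\lambda$. Then (a) holds with $\kappa=c$ and $L=c/\lambda$.

We begin with an estimate at a single point. Comparisons of this type, in which upper Lipschitz behavior of multipliers yields upper Lipschitz behavior of solutions, go back to Shapiro [19]. What we need is a constant that depends on the point only through the slope of the fibers.

**Lemma 3.1.** *Suppose the fibers have slope at most $\kappa$ at the point $(x,p,v)$ associated with $(z,p)$. Then for all sufficiently small $\pi$,*
$$|X(z,p+\pi)-X(z,p)|\le\kappa_\lambda|\pi|,\qquad\text{where }\ \kappa_\lambda^2=\frac{(1+\lambda r)\kappa^2+2\lambda r}{1-\lambda r}.$$

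**Proof.** Take $q$ and $\xi_0$ as in Lemma 2.3. The vector $\xi=X(z,p+\pi)-x$ minimizes
$$\psi(\xi')=f(x+\xi',p+\pi)-f(x,p)-\langle v,\xi'\rangle-\langle q,\pi\rangle+\frac1{2\lambda}|\xi'|^2,$$
because $\psi$ differs from the proximal objective by a constant. Apply Proposition 2.2(i) to $(\xi,\pi)$. Apply Proposition 2.2(ii) to $(\xi_0,\pi)$, as we may when $(1+\kappa^2)^{1/2}|\pi|\le\rho$. This gives
$$\frac{|\xi|^2}{2\lambda}-\frac r2\big(|\xi|^2+|\pi|^2\big)\le\psi(\xi)\le\psi(\xi_0)\le\frac{|\xi_0|^2}{2\lambda}+\frac r2\big(|\xi_0|^2+|\pi|^2\big).$$
Now use $|\xi_0|\le\kappa|\pi|$. □

Since the slope is always finite, $X$ satisfies a pointwise Lipschitz estimate at every point. By Stepanov's theorem [4, 3.1.9], it is differentiable almost everywhere. This explains why the points tested in (c) are enough. The middle step of the next proof is a version of the generic nondegeneracy theorem of Drusvyatskiy and Lewis [3].

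**Proposition 3.2.** *For almost every $(z,p)$, the projection $\operatorname{proj}_1$ is one-to-one on $\partial f(X(z,p),p)$.*

**Proof.** The function $e$ is Lipschitz continuous because $f$ is. It is therefore enough to treat a pair $(z,p)$ where both $e$ and $X$ are differentiable. Let $(x,p,v)$ be the associated point, and put $K=\partial f(x,p)$ and $K_1=\operatorname{proj}_1K$.

For any $q\in Q(x,p,v)$, Proposition 2.2(i) and $\lambda r<1$ give
$$e(z,p')\ge e(z,p)+\langle q,p'-p\rangle-\tfrac r2|p'-p|^2\quad\text{for all }p'.$$
So $q=\nabla_pe(z,p)$, and the fiber over $v$ is a singleton $\{q\}$.

Next we show that $v\in\operatorname{ri}K_1$. By (3.1), $X(z+t\lambda(v'-v),p)=x$ for $v'\in K_1$ and $t\in[0,1]$. Hence $\nabla_zX(z,p)$ vanishes on the subspace $S$ parallel to the affine hull of $K_1$. If $v\notin\operatorname{ri}K_1$, there is a unit vector $\nu\in S\cap N_{K_1}(v)$. Then $x_t=X(z+t\nu,p)=x+o(t)$, and the associated subgradient is $v_t=v+t\nu/\lambda+o(t)$. But Proposition 2.2(iii) gives $v_t\in K_1+o(t)\mathbb B$, so $\langle\nu,v_t-v\rangle\le o(t)$. This is a contradiction.

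Because $\operatorname{ri}K_1=\operatorname{proj}_1(\operatorname{ri}K)$, it follows that $(v,q)\in\operatorname{ri}K$. If a vector $(0,\chi)$ is parallel to the affine hull of $K$, then $(v,q+t\chi)\in K$ for small $t$, and so $\chi=0$. □

The passage from pointwise to uniform estimates rests on a classical fact.

**Lemma 3.3.** *For $\phi:[0,1]\to\mathbb R^n$, suppose $D(\tau)=\limsup_{\tau'\to\tau}|\phi(\tau')-\phi(\tau)|/|\tau'-\tau|$ is finite for every $\tau$ and at most $M$ for almost every $\tau$. Then $|\phi(1)-\phi(0)|\le M$.*

**Proof.** The function $\psi=|\phi-\phi(0)|$ is continuous. For any set $E$ on which $D\le k$, the outer measure of $\psi(E)$ is at most $k$ times that of $E$ [18, Ch. VII, §6]. The null set where $D>M$ is a countable union of such sets, so its image is null. The range of $\psi$ thus has measure at most $M$, and it contains $[0,\psi(1)]$. □

**Proof of Theorem 1.1.** Assume (a). Fix $(x,p)\in U\times P$, $v\in V\cap\partial_xf(x,p)$ and $\pi\in\mathbb R^d$. For small $t>0$, property (a) provides $v_t\in\partial_xf(x_t,p+t\pi)$ with $|x_t-x|\le\kappa t|\pi|$ and $v_t\to v$. Choose $q_t\in Q(x_t,p+t\pi,v_t)$. Along some sequence $t\searrow0$ we have $(x_t-x)/t\to\xi$ and $q_t\to q$, where $|\xi|\le\kappa|\pi|$ and $q\in Q(x,p,v)$.

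Let $(v',q')\in\partial f(x,p)$. Apply (2.2) to $(v_t,q_t)$ and $(v',q')$, divide by $t$, and pass to the limit. This yields $\langle v-v',\xi\rangle+\langle q-q',\pi\rangle\ge0$, so that
$$\langle q',\pi\rangle\le\max\{\langle q'',\pi\rangle\mid q''\in Q(x,p,v)\}+\kappa|v'-v||\pi|.$$
Since $\pi$ is arbitrary and the fibers are compact and convex, (b) follows.

Assume (b). At a point $(x,p)$ of the kind described in (c), the set $\partial f(x,p)$ is the graph of an affine mapping on $\partial_xf(x,p)$. By (b), this mapping has Lipschitz constant $\kappa$ on a nonempty relatively open subset of its convex domain. It therefore has that constant throughout, which is (c).

Assume (c). Let $W$ be an open ball around $(\bar z,\bar p)$ whose associated points all lie in $U\times P\times V$. By Proposition 3.2, the fibers have slope at most $\kappa$ at the point associated with almost every $(z,p)\in W$. At the remaining points the slope is finite.

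Take $(z,p)$ and $(z,p')$ in $W$. By Fubini's theorem, almost every small translate of the segment joining them meets the exceptional set in a set of length zero. On such a translate, Lemmas 3.1 and 3.3 show that the values of $X$ at the two ends differ by at most $\kappa_\lambda|p'-p|$. By continuity,
$$|X(z,p')-X(z,p)|\le\kappa_\lambda|p'-p|.\tag{3.4}$$
This is (3.3) with $\alpha=1$, so (a) holds with the constant $\kappa_\lambda$. Finally, $\kappa_\lambda\to\kappa$ as $\lambda\searrow0$.

The last assertion of the theorem follows because (a), for some $\kappa$, is the Aubin property expressed by (1.2). □

The implications from (a) to (b) and (c) made no use of Proposition 2.2(ii) or (iii). The reverse implication does depend on the p.l.q. structure.

**Example 3.4.** Let $n=1$, $p=(s,t)$, and $f(x,s,t)=|(s^2x-st,\ s^4)|$ with the Euclidean norm. Take $(\bar x,\bar p,\bar v)=0$. The function is smooth where $s\neq0$ and vanishes where $s=0$. So $\partial_xf$ is single-valued everywhere, and (b) and (c) hold with $\kappa=0$.

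For $s>0$ we have $\partial_xf(0,s,0)=0$, while
$$\partial_xf(x,s,s^3)=\frac{s^2(x-s^2)}{\sqrt{(x-s^2)^2+s^4}}.$$
This has absolute value at least $s^2/\sqrt5$ when $|x|\le s^2/2$. A change of $s^3$ in the parameter thus moves the graph to a distance at least $s^2/\sqrt5$ from the origin, and (a) fails.

## 4. Hölder Continuity

When the fibers are only Hölder continuous, their slopes can be unbounded and the pointwise estimates no longer suffice. A path of solutions may also pass from one piece of $g$ to another infinitely often. We therefore group its points by piece, regardless of their order along the path.

**Proof of Theorem 1.2.** We verify (3.3) with $\alpha=1/(2-\beta)$. Here $c$ denotes constants that do not depend on the points considered. Take $(z,p)$ and $(z,p')$ near $(\bar z,\bar p)$, and write $p'=p+\varepsilon\pi$ with $|\pi|=1$ and $\varepsilon>0$.

For $\tau\in[0,\varepsilon]$, let $(x(\tau),p+\tau\pi,v(\tau))$ be the point associated with $(z,p+\tau\pi)$, and put $w(\tau)=(x(\tau),p+\tau\pi)$. Let $q(\tau)$ maximize $\langle\cdot,\pi\rangle$ over $Q(w(\tau),v(\tau))$. Let $\delta$ be the diameter of the path $x(\cdot)$, and put $\Delta=\delta+\varepsilon$. By the continuity of $X$ we may suppose $\Delta$ is as small as we like, and in particular that $\Delta\le1$.

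Let $T_j$ be the set of $\tau$ for which $(w(\tau),(v(\tau),q(\tau)))\in\Sigma_j$. These $N$ sets cover $[0,\varepsilon]$. Suppose $\tau,\tau'\in T_j$. By Proposition 2.2(iii), there is a pair $(\tilde v,\tilde q)\in\partial f(w(\tau))$ within distance $c_0\Delta$ of $(v(\tau'),q(\tau'))$. Since $|v(\tau')-v(\tau)|\le\delta/\lambda$, we have $|\tilde v-v(\tau)|\le c\Delta$. In particular $\tilde v\in V$. The hypothesis at $w(\tau)$ and the choice of $q(\tau)$ now give
$$\langle q(\tau'),\pi\rangle\le\langle\tilde q,\pi\rangle+c_0\Delta\le\langle q(\tau),\pi\rangle+c\Delta^\beta.$$
The same holds with $\tau$ and $\tau'$ interchanged. Inserting this in (3.2), and noting that $\varepsilon\le\Delta^\beta$, we obtain
$$|x(\tau)-x(\tau')|^2\le c\,\varepsilon\Delta^\beta\quad\text{for all }\tau,\tau'\in T_j.\tag{4.1}$$

A connected set covered by $N$ sets of diameter at most $D$ has diameter at most $ND$. Indeed, the distances from any one of its points fill an interval that is covered by $N$ intervals of length $D$. Applied to the path $x(\cdot)$, this and (4.1) yield
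$$\delta^2\le c\,\varepsilon(\delta+\varepsilon)^\beta.$$
Either $\delta\le\varepsilon$ or $\delta^{2-\beta}\le c\varepsilon$. In both cases $\delta\le c\,\varepsilon^{1/(2-\beta)}$, as required.

The two remaining assertions are established by the examples below. In each of them $n=1$, $p=(s,t)$ and $(\bar x,\bar p,\bar v)=0$. □

**Example 4.1** (the exponent is sharp). For $0<\beta<1$, choose $k$ so large that $j=\beta k$ satisfies $j>2$ and $k-j\ge1$. Put $a=|s|^k$ and $b=|s|^j=a^\beta$, and let
$$f(x,s,t)=|ax-bt|.$$
The set $\partial f$ is a singleton unless $s\ne0$ and $ax=bt$. In that case it consists of the vectors
$$y\,\big(a,\ (k-j)ax/s,\ -b\big),\qquad|y|\le1.$$
For $|x|,|s|\le1$, two such vectors satisfy $|v'-v|=a|y'-y|$ and $|q'-q|\le cb|y'-y|\le2c|v'-v|^\beta$. So the hypothesis of Theorem 1.2 holds.

For $t=0$, the graph of $\partial_xf(\cdot,s,t)$ contains the origin. For $t=a^2/b=a^{2-\beta}$, it is the graph of $a\,\partial|\cdot-a|$, whose distance from the origin is $a$. No exponent above $1/(2-\beta)$ is therefore possible. For $\beta=0$ the hypothesis is automatic, and $f=|sx-t|$ serves in the same way.

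**Example 4.2** (the converse fails). Let $h(s)=\exp(-1/s^2)$ with $h(0)=0$, and let
$$f(x,s,t)=\max\{t,\ x,\ -x,\ s^2x+h(s)\}.$$
At $(0,s,h(s))$ with $s\ne0$, the set $\partial f$ is the segment from $(0,0,1)$ to $(s^2,h'(s),0)$. The fibers over $v=0$ and $v=s^2$ are at distance at least $1$, so the hypothesis of Theorem 1.2 fails for every $\beta>0$. Nevertheless (3.3) holds for every $\alpha<1$, as we now show.

Since $f(\cdot,p)$ is convex, the cutoff in Proposition 2.1 does not affect $X$ near the origin. Let $X_0$ be the corresponding mapping for $f_0=\max\{t,|x|\}$. It is continuous and piecewise affine, hence Lipschitz continuous. For $|s|\le1$ we have $0\le f-f_0\le h(s)$, and strong convexity gives $|X-X_0|^2\le\lambda h(s)$.

For $0<|s|\le\frac12$, the $x$-derivatives of the four functions defining $f$ differ pairwise by at least $s^2$, and their $p$-derivatives are bounded. The fibers then have slope at most $c/s^2$.

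Let $|p'-p|=\varepsilon$ be small, and define $\sigma>0$ by $\sigma^{-2}=2\log(1/\varepsilon)$, so that $h(\sigma)=\varepsilon^2$. If $|s|,|s'|\le\sigma$, comparison with $X_0$ gives $|X(z,p')-X(z,p)|\le c\varepsilon$. Otherwise the first coordinate has absolute value at least $\sigma/2$ along the whole segment from $p$ to $p'$. Lemmas 3.1 and 3.3 then give the bound $c\varepsilon/\sigma^2=2c\,\varepsilon\log(1/\varepsilon)$.

## 5. Application to Variational Conditions over Moving Sets

We return first to formula (1.4). Recall that a multifunction is *proto-differentiable* at a point of its graph if the magnifications of the graph about that point converge as sets. The limit is the graph of the proto-derivative. A Lipschitz continuous single-valued mapping is proto-differentiable exactly when it is directionally differentiable, and it is then B-differentiable [17, 9.50].

**Proposition 5.1.** *Suppose the conditions of Theorem 1.1 hold for some $\kappa$. Then for all $(x,p,v)\in\operatorname{gph}\partial_xf$ near $(\bar x,\bar p,\bar v)$, all $\pi$, and any $q$ that maximizes $\langle\cdot,\pi\rangle$ over $Q(x,p,v)$, one has*
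$$(\partial_xf)'_{x,p,v}(\xi,\pi)=\operatorname{proj}_1(\partial f)'_{x,p,v,q}(\xi,\pi)\quad\text{for all }\xi.$$

**Proof.** The inclusion $\supset$ is immediate. For the other one we use the following facts about fully amenable functions [17, 13.9, 13.14, 13.40]. The mapping $\partial f$ is proto-differentiable with $(\partial f)'_{x,p,v,q}=\partial\varphi$, where $\varphi$ is one half of the second epi-derivative of $f$ at $(x,p)$ for $(v,q)$. The function $\varphi$ is the sum of a convex p.l.q. function, whose domain is the polyhedral cone $Z=N_{\partial f(x,p)}(v,q)$, and the maximum of a compact family of quadratic forms. Hence $\varphi$ is locally Lipschitz continuous relative to $Z$. By Proposition 2.2(i), $\varphi\ge-\frac r2|\cdot|^2$.

Fix $\zeta\in\mathbb R^n$. By Lemma 2.3, $Z$ meets $\mathbb R^n\times\{\pi\}$. So $\varphi(\cdot,\pi)+|\cdot-\zeta|^2/(2\lambda)$ attains a finite minimum at some $\xi$. By Hoffman's error bound, $(\xi,\pi)$ is a local minimizer of
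$$(\xi',\pi')\mapsto\varphi(\xi',\pi')+\frac1{2\lambda}|\xi'-\zeta|^2+c|\pi'-\pi|$$
when $c$ is large. Thus $(\theta,\chi)\in\partial\varphi(\xi,\pi)$ for $\theta=(\zeta-\xi)/\lambda$ and some $\chi$.

There is then an arc in $\operatorname{gph}\partial f$ that leaves $(x,p,v,q)$ with right derivative $(\xi,\pi,\theta,\chi)$. By (3.2) and (3.4), $X$ is Lipschitz continuous near $(z,p)$, where $z=x+\lambda v$. So (3.1), applied along the arc, gives
$$X(z+t\zeta,p+t\pi)=x+t\xi+o(t).$$
Consequently $X$ is directionally differentiable and $\partial_xf$ is proto-differentiable. Moreover, $(\xi,\theta)$ is the only pair with $\theta\in(\partial_xf)'_{x,p,v}(\xi,\pi)$ and $\xi+\lambda\theta=\zeta$. This pair satisfies $\theta\in\operatorname{proj}_1(\partial f)'_{x,p,v,q}(\xi,\pi)$. As $\zeta$ was arbitrary, the inclusion $\subset$ follows. □

Now consider $\Gamma$ in (1.1), and put $\bar u=\Phi(\bar x,\bar p)+\bar v$. If $\Gamma$ is to have a Lipschitz continuous single-valued localization, there must certainly be a constant $\mu$ such that
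$$|x-x'|\le\mu|u-u'|\quad\text{whenever }x\in\Gamma(u,p),\ x'\in\Gamma(u',p),\tag{5.1}$$
for all $x,x'$ near $\bar x$, $u,u'$ near $\bar u$, and $p$ near $\bar p$. This condition compares only solutions with the same $p$, and it is the one that second-order hypotheses are designed to secure.

**Theorem 5.2.** *Let $f$ and $\bar v$ be as in Theorem 1.1, and let $\Phi$ be of class $\mathcal C^1$.*

(i) *If $\Gamma$ has the Aubin property at $(\bar u,\bar p)$ for $\bar x$, then the conditions of Theorem 1.1 hold for some $\kappa$.*

(ii) *Under (5.1), $\Gamma$ has a continuous single-valued localization $\gamma$ at $(\bar u,\bar p)$ for $\bar x$. It is Lipschitz continuous near $(\bar u,\bar p)$ if and only if the conditions of Theorem 1.1 hold for some $\kappa$. Under the hypothesis of Theorem 1.2, it is Hölder continuous of order $1/(2-\beta)$ there.*

(iii) *In the Lipschitzian case, $\gamma$ is B-differentiable near $(\bar u,\bar p)$. With $x=\gamma(u,p)$ and $v=u-\Phi(x,p)$, its derivative at $(u,p)$ in the direction $(\dot u,\pi)$ is the unique $\xi$ satisfying*
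$$\nabla\Phi(x,p)(\xi,\pi)+\operatorname{proj}_1(\partial f)'_{x,p,v,q}(\xi,\pi)\ni\dot u,$$
*where $q$ is any maximizer of $\langle\cdot,\pi\rangle$ over $Q(x,p,v)$.*

**Proof.** For (i), take $v\in\partial_xf(x,p)$ with $(x,p,v)$ near $(\bar x,\bar p,\bar v)$, and put $u=\Phi(x,p)+v$. For $p'$ near $\bar p$, the Aubin property gives $x'\in\Gamma(u,p')$ with $|x'-x|\le c|p'-p|$. Then $v'=u-\Phi(x',p')$ belongs to $\partial_xf(x',p')$ and satisfies $|v'-v|\le c'|p'-p|$. This is (a).

For (ii) we use invariance of domain, as in [2]. Let $\Psi(z,p)=(\Phi(x,p)+v,\ p)$, where $(x,p,v)$ is associated with $(z,p)$. The mapping $\Psi$ is continuous. It is one-to-one near $(\bar z,\bar p)$, because by (5.1) its value determines $x$, and hence $v$ and $z$. So it maps a neighborhood of $(\bar z,\bar p)$ homeomorphically onto a neighborhood of $(\bar u,\bar p)$. Then $\gamma=X\circ\Psi^{-1}$ is a continuous selection of $\Gamma$, and by (5.1) it gives the only solution near $\bar x$.

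Suppose (a) holds with exponent $\alpha\in(0,1]$. Apply it to $x=\gamma(u,p)$ and $v=u-\Phi(x,p)$ to obtain $(x',v')$ at $p'$. Then $x'=\gamma(u',p')$ for $u'=\Phi(x',p')+v'$, and $|u'-u|\le c|p'-p|^\alpha$. By (5.1),
$$|\gamma(u,p')-\gamma(u,p)|\le\mu|u'-u|+|x'-x|\le c'|p'-p|^\alpha.$$
Together with (5.1), part (i), and Theorems 1.1 and 1.2, this proves (ii).

Finally, $\operatorname{gph}\Gamma$ is the image of $\operatorname{gph}\partial_xf$ under the $\mathcal C^1$ diffeomorphism $(x,p,v)\mapsto(\Phi(x,p)+v,p,x)$. So (iii) follows from Proposition 5.1. □

By (i), when the fiber condition fails, no choice of $\Phi$ with $\Phi(\bar x,\bar p)+\bar v=\bar u$ can restore Lipschitzian behavior, however strongly monotone it is.

We now specialize to the case where $f(\cdot,p)$ is the indicator of
$$C(p)=\{x\mid G_i(x,p)\le0\text{ for }i\le l,\ \ G_i(x,p)=0\text{ for }l<i\le m\},$$
with each $G_i$ of class $\mathcal C^2$. Then (2.1) is the Mangasarian–Fromovitz condition for $C(\bar p)$ at $\bar x$.

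For $x\in C(p)$, let $A(x,p)$ and $B(x,p)$ be the matrices whose rows are the gradients $\nabla_xG_i(x,p)$ and $\nabla_pG_i(x,p)$, respectively, of the constraints with $G_i(x,p)=0$. Let $A^\dagger$ denote the Moore–Penrose inverse, and take $\|A^\dagger B\|=0$ when no constraint is active. The *strong second-order condition* requires, for each $y\in Y(\bar x,\bar p,\bar v)$, that
$$H(y)=\nabla_x\Phi(\bar x,\bar p)+\sum_iy_i\nabla^2_{xx}G_i(\bar x,\bar p)$$
be positive definite on the subspace of all $\xi$ with $\langle\nabla_xG_i(\bar x,\bar p),\xi\rangle=0$ whenever $i>l$ or $y_i>0$.

**Theorem 5.3.** *Suppose the Mangasarian–Fromovitz condition holds at $\bar x\in C(\bar p)$, and let $\bar v\in N_{C(\bar p)}(\bar x)$. Then property* (c) *of Theorem 1.1 says that, for some open neighborhoods $U$, $P$, $V$,*
$$\|A(x,p)^\dagger B(x,p)\|\le\kappa\tag{5.2}$$
*at all $(x,p)\in U\times P$ such that $x\in C(p)$, $N_{C(p)}(x)\cap V\neq\emptyset$ and $\operatorname{rge}B(x,p)\subset\operatorname{rge}A(x,p)$.*

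*If the strong second-order condition also holds, then $\Gamma$ has a Lipschitz continuous single-valued localization at $(\bar u,\bar p)$ for $\bar x$ if and only if this bound holds for some $\kappa$.*

**Proof.** The cone $\partial f(x,p)$ spans the subspace of all pairs $(A^*y,B^*y)$. The projection is one-to-one on it exactly when $\ker A^*\subset\ker B^*$, that is, when $\operatorname{rge}B\subset\operatorname{rge}A$. In that case $B=AA^\dagger B$, so $B^*y=(A^\dagger B)^*A^*y$. Since $\operatorname{rge}A^\dagger=\operatorname{rge}A^*$, the least constant in (c) at this point is $\|A^\dagger B\|$.

In view of Theorem 5.2, it remains to derive (5.1) from the strong second-order condition. The argument is standard. If (5.1) fails, there are $x_k\in\Gamma(u_k,p_k)$ and $x_k'\in\Gamma(u_k',p_k)$, with all data converging to the reference values, such that $t_k=|x_k-x_k'|>0$ and $|u_k-u_k'|=o(t_k)$. We may suppose that $(x_k-x_k')/t_k\to\xi$, and that corresponding multipliers $y_k$, $y_k'$ converge to $y,y'\in Y(\bar x,\bar p,\bar v)$. Put $\hat y=(y+y')/2$.

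Expand $G(x_k',p_k)$ about $x_k$ and $G(x_k,p_k)$ about $x_k'$, and use complementarity. This gives
$$-\langle y_k,G(x_k',p_k)\rangle-\langle y_k',G(x_k,p_k)\rangle=-t_k^2\langle\xi,H(\hat y)\xi\rangle+o(t_k^2).$$
The left side is a sum of nonnegative terms. Hence $\langle\xi,H(\hat y)\xi\rangle\le0$, and each term is $O(t_k^2)$. If $i\le l$ and $y_i>0$, then for large $k$ we have $G_i(x_k,p_k)=0$ and $G_i(x_k',p_k)=O(t_k^2)$. So $\langle\nabla_xG_i(\bar x,\bar p),\xi\rangle=0$. The same conclusion holds if $y_i'>0$ or $i>l$. This contradicts the strong second-order condition at $\hat y$. □

Under the constant rank condition, the matrices $A^\dagger$ are locally bounded, because the Moore–Penrose inverse is continuous on matrices of fixed rank. For a set that does not move, $B=0$. These two known cases, neither of which contains the other, are thus instances of (5.2). Theorem 5.2(iii) extends to the full range of (5.2) the observation of Ralph and Dempe [14] that one suitably chosen multiplier suffices for computing a directional derivative.

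For an illustration outside both cases, take $n=2$ and
$$C(p)=\{x\mid x_2\le0,\ \ x_2+x_1^2\le\phi(p)\},$$
where $\phi$ is of class $\mathcal C^2$ with $\phi(0)=0$. Let $\Phi(x,p)=x$, $(\bar x,\bar p)=0$ and $\bar u=\bar v=(0,1)$. Then $\Gamma(u,p)$ is the projection of $u$ on $C(p)$. The Mangasarian–Fromovitz and strong second-order conditions hold, but the constant rank condition fails.

The left side of (5.2) can be unbounded only where both constraints are active and $x_1\ne0$. There $x_1^2=\phi(p)$, and it equals $|\nabla\phi(p)|/(2\sqrt{\phi(p)})$. So the projection is Lipschitz continuous near $(\bar u,0)$ exactly when $|\nabla\phi|^2/\phi$ is bounded on $\{\phi>0\}$ near $0$. This is true for $\phi=p_1^2+p_2^2$ and false for $\phi=p_1^2-p_2^2$. It is true for $\phi=\exp(-1/p^2)$ and false for $\phi=\exp(-1/p^2)\sin(1/p)$, although these two functions have the same Taylor series at $0$.

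The last pair shows why our criteria have to refer to a neighborhood. Klatte and Kummer [7] had already found that derivatives at the reference point do not settle Lipschitz stability under the Mangasarian–Fromovitz condition. They characterized it, for canonical perturbations, by means of strict graphical derivatives of the solution mapping. For a single constraint with general perturbations, Huyen, Yao and Yen [6] obtained necessary conditions and sufficient conditions by coderivative calculus. Benko and Rockafellar [2] characterized the stronger property in which the pair $(x,q)$ is single-valued and Lipschitz continuous. Theorem 5.2 leaves $q$ free to be multivalued and discontinuous. It separates the stability of $x$ alone into the estimate (5.1) at fixed $p$, which we have not sought to characterize, and a first-order condition that accounts for the entire effect of varying $p$.
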